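# Generic Structured Bandits Are Classical Bandits with a Product Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit, the mean rewards of $K$ arms are known functions of a hidden parameter. Gupta et al. (2018) proved that regret is bounded when every sub-optimal arm is non-competitive, and argued that this situation is common. When the parameter takes $M$ values it holds for almost every reward table, so what matters is the size of the bound. We determine that size.

After a small random perturbation of an arbitrary table, one policy has expected regret $O(\log^2 M)$ over an infinite horizon, with no dependence on the number of arms or on the gaps. For a uniformly random table, the optimal regret is
$$\tfrac{K}{K+2}\big(4\log^2M-K^2\log^2K\big)_++o(\log^2M),$$
uniformly in $K$. It has a phase transition at $K\approx2\log M/\log\log M$ and then falls to order $\log M$. Both results come from a two-way translation: a generic structured bandit behaves like a classical bandit that ends when the *product* of the pull counts reaches about $M^2$. We also show that UCB-C and UCB-S lose a factor of at least $(K+2)/4$ when $K=o(\log M/\log\log M)$.

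## 1 Introduction

### 1.1 Overview

In the structured bandit model of Lattimore and Munos (2014) and Gupta et al. (2018), the player knows the mean reward $\mu_k(\theta)$ of each arm $k$ under each parameter $\theta$, but not the true parameter $\theta^*$. Gupta et al. call an arm *non-competitive* if samples of the optimal arm suffice to rule it out. Their algorithm UCB-C pulls such an arm $O(1)$ times.

Suppose that $\theta$ takes $M$ values and no two entries of the table $(\mu_k(\theta))$ coincide. Then all sub-optimal arms are non-competitive and the coefficient of $\log T$ in the optimal regret is zero. Asymptotics in $T$ cannot distinguish an easy table from a hard one in this case, since the whole cost of learning lies in the $O(1)$ term. Existing bounds on that term depend on gaps that can be very small. For a random table with fixed $K$, the bound of Gupta et al. is typically of order at least $M^2$.

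This paper asks how much regret a typical structure forces, and which policies attain it.

### 1.2 An Illustrative Example

A service recommends one of $K$ movie genres to an anonymous user of one of $M$ known types. Suppose the mean ratings look like independent uniform numbers. After $n_k$ recommendations of genre $k$, the user's mean rating for it is known to within about $n_k^{-1/2}$. Roughly $M\prod_kn_k^{-1/2}$ other types then fit the data.

While that number is large, the remaining types fill the region of uncertainty evenly, and the table is of no help. Once it falls below one, the table identifies the user. The service therefore faces a classical bandit whose horizon is $\prod_kn_k\approx M^2$ in place of $\sum_kn_k=T$. Doubling the count of a plainly bad genre advances this horizon as much as doubling the count of the best one, so bad genres can be worth recommending.

### 1.3 Main Contributions and Organization

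**1. A guarantee for every perturbed structure.** Add independent $\mathrm{Unif}[0,\rho]$ variables to any table with entries in $[0,1-\rho]$. The result is an example of a *$\rho$-generic* table (Section 2).

**Theorem 1 (Smoothed regret).** *There are an absolute constant $C$ and a policy such that, for every $\rho$-generic table and every $\theta^*$, the expected regret over an infinite horizon is at most*
$$C\rho^{-2}\log^2(M/\rho).$$
*If $K\ge\log(M/\rho)$, it is at most $C\rho^{-2}\log(M/\rho)$.*

**2. The optimal regret of a random structure.** Let $R(K,M)$ be the least expected infinite-horizon regret when the entries are independent $\mathrm{Unif}[0,1]$, $\theta^*$ is uniform, and the noise is standard Gaussian.

**Theorem 2 (Optimal regret).** *Let $h=\log M\to\infty$.*

*(a) Uniformly over $K\ge2$,*
$$R(K,M)=\frac K{K+2}\big(4h^2-K^2\log^2K\big)_++o(h^2).$$

*(b) If $K\log K/(2h)\to\kappa\in(1,\infty)$, then $R(K,M)=h^{1+1/\kappa+o(1)}$.*

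*(c) If $h\le K\le M$, then $R(K,M)=\Theta(h)$.*

Thus both orders in $M$ in Theorem 1 are tight. Beyond the transition, adding arms lowers the order of the regret.

**3. A translation and its converse.** Section 4 converts any classical algorithm for the product horizon into a structured algorithm. Section 5 shows that, on a random table, no policy does much better than the best classical one for nearly the same horizon.

**4. The value of informative arms.** Section 6 shows that a UCB-type bound on the pull counts forces regret $(1-o(1))Kh^2$ when $K=o(h/\log h)$. The optimum never exceeds $(4+o(1))h^2$.

All proofs are in the appendices.

## 2 Problem Formulation

There are $K\ge2$ arms and $M\ge2$ parameter values, called *types*. The player knows a table of numbers $\mu_k(\theta)\in[0,1]$, whose rows we write as $\mu(\theta)$. Pulling arm $k_t$ in round $t$ yields $X_t=\mu_{k_t}(\theta^*)+\xi_t$. The $\xi_t$ are i.i.d., centered, 1-sub-Gaussian and independent of the table. In lower bounds they are standard Gaussian.

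For a mean vector $a$, let $\Delta_k=\max_ja_j-a_k$, and let $x$ be the smallest positive gap. The number of pulls of arm $k$ is $n_k$. The *lifetime regret* is
$$\mathrm{Reg}(\theta^*)=\sum_{t\ge1}\Delta_{k_t}(\mu(\theta^*)).$$
A bound on it holds at every finite horizon. Its expectation includes the draw of the table, which the player sees before the first round.

**Definition 1 (Generic table).** Let $\rho\in(0,1]$. A random table is *$\rho$-generic* if its columns are independent and, for all $k$ and $\theta\ne\lambda$, the law of $\mu_k(\lambda)$ given $\mu_k(\theta)$ has a density bounded by $1/\rho$.

Only pairs of types are constrained. The *uniform table* of Theorem 2 is 1-generic. In a generic table each row almost surely has a unique best arm, and each $\Delta_k$ has density at most $1/\rho$ on $(0,1]$. The player knows $\rho$.

Throughout, $h=\log M$, and $C$ denotes an absolute constant that may change between occurrences.

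**Remark 1 (Some genericity is needed).** Without it, lifetime regret can be infinite already for $K=M=2$ (Lattimore and Munos, 2014, Theorem 9).

## 3 Related Work

**Bounded regret in structured bandits.** The closest works are Lattimore and Munos (2014) and Gupta et al. (2018), whose condition for bounded regret goes back to Agrawal et al. (1989). For their algorithm UCB-S, Lattimore and Munos obtain roughly $\sum_k\Delta_k^{-1}\log(1/\epsilon)$, where $\epsilon$ measures how well the optimal arm separates the types. Jun and Zhang (2020) reduce the dependence on $K$ for finite classes. These bounds depend on the gaps, and none identifies the optimal regret of a typical table.

**Instance-optimal algorithms.** Graves and Lai (1997), Combes et al. (2017), Degenne et al. (2020) and Wagenmaker and Foster (2023) target the coefficient of $\log T$. It is almost surely zero for our tables. Designed examples in which poor arms encode the identity of the best arm appear in Amin et al. (2011) and Jun and Zhang (2020). We show that this effect is generic, and we quantify it.

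**Latent and Bayesian bandits.** Finite type sets are studied by Maillard and Mannor (2014) and Hong et al. (2020). Bresler and Karzand (2021) use random binary tables in a model where the table is unknown and items cannot be repeated. Lai (1987) proved that classical bandits with smooth priors have Bayes regret of order $\log^2T$. Our integration over near-ties follows his calculation.

**Smoothed analysis.** The framework is due to Spielman and Teng (2004). Kannan et al. (2018) perturb fresh contexts in every round of a linear bandit. Here the table is perturbed once.

**Borrowed techniques.** The converse uses soft covering (Wyner, 1975), with a high-probability union bound as in Cuff (2016). Guessing, verifying and restarting come from Chernoff (1959) and Yamamoto and Itoh (1979). Our adaptive probe uses elimination in the style of Auer and Ortner (2010), followed by unbalanced confirmation as in Jin et al. (2021).

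## 4 Proposed Algorithm: ALGORITHM-P

A policy is *classical* if it does not read the table.

**Definition 2 (Probe).** A *$(p,\delta)$-probe on $s$ arms* is a classical policy that stops after a bounded number of rounds and, for every mean vector with a unique best arm, achieves $\prod_{k\le s}n_k\ge e^p$ with probability at least $1-\delta$.

ALGORITHM-P, where P stands for product, runs in stages $i=0,1,\dots$, each using fresh samples. Set
$$H_i=2^i\big(\log(M/\rho)+60\big),\qquad s=\min\{K,\lceil H_0\rceil\},$$
$$p_i=2H_i+6\log H_i+s\log\frac{1000H_i}{s\rho^2}.$$
For a batch of samples, write $Q(\lambda)=\frac12\sum_t(X_t-\mu_{k_t}(\lambda))^2$. Stage $i$, with $H=H_i$, has three steps.

**Step 1: Run a classical algorithm to the product horizon.** Run any $(p_i,\delta_i)$-probe on $s$ arms.

**Step 2: Look up the type.** Using the probe's samples, accept a type $\hat\theta$, with best arm $\hat k$, if every $\lambda\ne\hat\theta$ satisfies
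$$Q(\lambda)-Q(\hat\theta)\ge10H\quad\text{and}\quad|\mu_{\hat k}(\lambda)-\mu_{\hat k}(\hat\theta)|\ge e^{-3H}.$$
If no type is accepted, end the stage.

**Step 3: Commit and monitor.** Pull $\hat k$ repeatedly. End the stage if, on these new samples, some $\lambda$ has $Q(\hat\theta)-Q(\lambda)\ge3H$.

We use two probes.

**The round-robin probe** pulls each of the first $s$ arms $\lceil e^{p/s}\rceil$ times. It has $\delta=0$.

**The adaptive probe** is used when $s=K$. Put
$$L=20\log p,\quad\varepsilon=1/L,\quad x_0=e^{-p/(K+2)},\quad\ell(u)=\big(p-(K+2)\log(1/u)\big)_+,$$
and let $y_0$ be the largest power of $1/2$ not exceeding $x_0$. Every average below uses only the pulls of the current step.

1. *Screening.* For $y=1,\frac12,\dots,y_0$, run the following *pass*.
   - Activate all arms.
   - For $r=1,\frac12,\dots,y$, pull each active arm $\lceil2(L+3\log(r/y))/(\varepsilon r)^2\rceil$ times. Drop each arm whose average is at least $r$ below the largest. Record that difference, capped at 1, as $\hat\Delta_k$.
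   - As soon as one arm remains, call it the *leader* and go to confirmation.

   If pass $y_0$ ends without a leader, pull every arm $1/y_0$ times and stop.

2. *Confirmation.* Let $\hat x=\min_k\hat\Delta_k$, $\hat\ell=\ell(\hat x)+L^3$ and $\hat\ell_k=\hat\ell+\log(\hat\Delta_k/\hat x)$, using the estimates from the last pass. Pull the leader $\lceil2\hat\ell/(\varepsilon\hat x^2)\rceil$ times. Pull each other arm
$$\big\lceil2(1+10\varepsilon)\hat\ell_k/\hat\Delta_k^2+1/\hat x\big\rceil$$
times. Stop unless the leader's average exceeds that of every other arm $k$ by at least $(1-3\varepsilon)\hat\Delta_k$.

3. *Completion.* Pull the leader $\lceil e^p\hat x^K\rceil$ times and stop.

**Remark 2 (Comparison with ALGORITHM-C).** The template of Gupta et al. discards arms that cannot be optimal. The term $1/\hat x$ in confirmation pulls such arms on purpose, more often when the two best arms are close.

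## 5 Regret Analysis and Insights

### 5.1 Upper Bounds on Regret

**Theorem 3 (Translation).** *Let $c_i$ be the expected regret of the stage-$i$ probe, averaged over the row $\mu(\theta^*)$ of a $\rho$-generic table. Then ALGORITHM-P satisfies*
$$\mathbb E\,\mathrm{Reg}(\theta^*)\le c_0+\sum_{i\ge0}\big(\delta_i+e^{H_0-H_i}H_i^{-3}\big)c_{i+1}+C.$$

For a mean vector with unique best arm $k^*$, define
$$G=\ell(x)\sum_{k\ne k^*}\frac2{\Delta_k},\qquad S=\sum_{k\ne k^*}\frac1{\max\{\Delta_k,x_0\}}.$$

**Theorem 4 (Adaptive probe).** *If $p\ge100$ and $K\le4p/\log p$, the adaptive probe is a $(p,p^{-3})$-probe on $K$ arms. Its expected regret at each such mean vector is at most*
$$(1+C/\log p)\,G+C(K+\log^5p)\,S.$$

### 5.2 A Converse for Every Policy

Let $w=h^{-3}$. To avoid effects at the boundary of the cube, use the reduced gap
$$\Delta'_k(a)=\Delta_k(a)\,\mathbb 1\{a_k\le1-w,\ \max_ja_j\ge w\}.$$
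Let $\sigma$ be the first round after which $\prod_k(1+n_k)>e^p$. Note that $\sigma\le e^p$. Define
$$V(p)=\inf\ \mathbb E\sum_{t\le\sigma}\Delta'_{k_t}(a),$$
where the infimum is over classical policies and $a$ is uniform on $[0,1]^K$.

**Theorem 5 (Converse).** *Let $M$ be large, $K\le M$ and $1\le p\le2h$. Suppose that*
$$p+m\log(1000h/m)+30\log h\le2h\quad\text{for all integers }1\le m\le\min\{K,2p\}.\tag{1}$$
*Then $R(K,M)\ge(1-3/h)V(p)-1$.*

For the uniform table with $K=o(h)$, Theorems 3 and 5 both use a product horizon $M^{2+o(1)}$.

### 5.3 Proof Sketch

We explain the constant in Theorem 2(a) for fixed $K$.

**i) A near-tie makes other exploration affordable.** If the top gap is $x$, the second-best arm needs about $x^{-2}$ pulls, at cost $1/x$. Pulling each remaining arm $1/x$ times costs the same order.

**ii) This shortens the horizon.** The product reaches $M^2$ after $M^2x^K$ pulls of the leader. The usual cost $(2/x)\log(Tx^2)$ therefore becomes $(2/x)\log(M^2x^{K+2})$.

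**iii) Near-ties at all scales contribute.** The density of $x$ near zero is $K$, and
$$K\int_0^1\frac2x\big(2h-(K+2)\log(1/x)\big)_+dx=\frac{4K}{K+2}h^2.$$
More arms make near-ties more frequent, but they shrink the range of relevant scales in the same proportion.

## 6 The Value of Non-competitive but Informative Arms

Gupta et al. suggest making occasional pulls of non-competitive arms to speed up identification. Their basic algorithm pulls arms with large gaps only logarithmically often. That property alone has a large price.

**Proposition 1.** *Fix $C_0$. Suppose a policy satisfies*
$$\mathbb E\,n_k(T)\le C_0K\log T/\Delta_k^2\tag{2}$$
*for every table, type, sub-optimal arm and $T\ge2$. If $K=o(h/\log h)$, its expected lifetime regret on the uniform table is at least $(1-o(1))Kh^2$.*

UCB-C satisfies (2) by Theorem 3 of Gupta et al. (2018). UCB-S satisfies it by the proof of Theorem 2 of Lattimore and Munos (2014). In this range of $K$, both lose a factor of at least $(1-o(1))(K+2)/4$.

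## 7 Concluding Remarks

For generic finite structures, lifetime regret is at most of order $\log^2M$, whatever the number of arms. On a random table, a classical algorithm followed by a table lookup attains the optimal leading constant below the phase transition.

Above the transition we determine the exponent or the order, but not the constant. We do not claim that the dependence on $\rho$ is optimal. Extending the theory to tables known only approximately remains open.

## References

- R. Agrawal, D. Teneketzis, V. Anantharam. Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: finite parameter space. *IEEE Trans. Automat. Control*, 1989.
- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. *COLT*, 2011.
- P. Auer, R. Ortner. UCB revisited. *Period. Math. Hungar.*, 2010.
- G. Bresler, M. Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. *IEEE Trans. Inform. Theory*, 2021.
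- H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
- R. Combes, S. Magureanu, A. Proutière. Minimal exploration in structured stochastic bandits. *NIPS*, 2017.
- P. Cuff. Soft covering with high probability. *ISIT*, 2016.
- R. Degenne, H. Shao, W. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.
- T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- S. Gupta, S. Chaudhari, S. Mukherjee, G. Joshi, O. Yağan. A unified approach to translate classical bandit algorithms to the structured bandit setting. arXiv:1810.08164, 2018.
- J. Hong, B. Kveton, M. Zaheer, Y. Chow, A. Ahmed, C. Boutilier. Latent bandits revisited. *NeurIPS*, 2020.
- T. Jin, P. Xu, X. Xiao, Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. *COLT*, 2021.
- K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
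- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. *Ann. Statist.*, 1987.
- T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.
- O.-A. Maillard, S. Mannor. Latent bandits. *ICML*, 2014.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM*, 2004.
- A. Wagenmaker, D. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. *COLT*, 2023.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.
- H. Yamamoto, K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Inform. Theory*, 1979.

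## Appendix A. Standard Facts and Uniform Rows

**Fact 1 (Ville's inequality).** A nonnegative supermartingale started at 1 ever reaches $u$ with probability at most $1/u$.

**Fact 2 (Lower tail).** The average of $M$ independent copies of $Y\ge0$ is below $\mathbb EY-u$ with probability at most $\exp(-Mu^2/(2\mathbb EY^2))$.

**Fact 3 (Change of measure; a consequence of Kaufmann et al., 2016, Lemma 1).** For unit-variance Gaussian bandits with means $a,b$, and an event $F$ determined by a bounded stopping time,
$$\tfrac12\sum_k\mathbb E_a[n_k]\,(a_k-b_k)^2\ge\mathbb P_a(F)\log\frac1{\mathbb P_b(F)}-\log2.$$

Write $\sum'$ for a sum over all arms except the two best. Call $a$ *regular* if its best arm is unique and $2w\le\max_ja_j\le1-2w$. Call it *typical* if, in addition,
$$\sum\nolimits'\log(1/\Delta_j)\le K\sqrt{\log h},\qquad x\sum_{j\ne k^*}1/\Delta_j\le\log^3h.$$

**Lemma 1.** *Let $a$ be uniform on $[0,1]^K$, with $K\le5h/\log h$ and $p=(2+o(1))h$. Put $x_1=\min\{1/2,(\log h)/K\}$. Uniformly in $K$:*

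*(i) $\mathbb P(a\text{ is typical}\mid x)=1-o(1)$, uniformly for $x\le x_1$;*

*(ii) $\mathbb EG=\frac K{K+2}(4h^2-K^2\log^2K)_++o(h^2)$;*

*(iii) $\mathbb E[G;\ a\text{ is not typical}]=o(h^2)$.*

*Proof.* The $K+1$ spacings of $a$ are uniform on the simplex.

(i) Given $x$, the variable $1-\max_ja_j$ has the law of $(1-x)\,\mathrm{Beta}(1,K-1)$. So regularity fails with probability $O(Kw)$.

The other gaps are $x+(1-x)U_j\ge\max\{x,U_j\}$, where the $U_j$ are the $K-2$ smallest of $K-1$ uniform variables. Hence
$$\mathbb E\Big[\sum\nolimits'\log(1/\Delta_j)\,\Big|\,x\Big]\le K,\qquad\mathbb E\Big[x\sum\nolimits'1/\Delta_j\,\Big|\,x\Big]\le Kx\log(e/x)\le C\log^2h.$$
Apply Markov's inequality.

(ii) Write $G=G_1+G_2$, where $G_1=2\ell(x)/x$, $G_2=2\ell(x)S_2$ and $S_2=\sum'1/\Delta_j$. Let $\Lambda=(p-K\log K)_+$.

The density of $x$ is $K(1-x)^{K-1}$. Replacing it by $K\mathbb 1\{x\le1/K\}$ changes $\mathbb EG_1$ by $O(Kp)$. Thus
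$$\mathbb EG_1=2K\int_0^{1/K}\ell(x)\frac{dx}x+o(h^2)=\frac K{K+2}\Lambda^2+o(h^2).$$
We next show that
$$\mathbb E|G_2-2\Lambda K\log K|=o(h^2).\tag{3}$$
The ordered positive gaps have the joint law of $\Gamma_j/\Gamma_{K+1}$, $1\le j<K$, where the $\Gamma_j$ are partial sums of standard exponentials. In particular, $\mathbb ES_2=K\sum_{j=1}^{K-2}1/j$. This gives (3) along sequences with bounded $K$.

If $K\to\infty$, the strong law and Scheffé's lemma give $S_2/(K\log K)\to1$ in $L^1$. Also $|\ell(x)-\Lambda|/p$ is at most 1 and tends to zero in probability, because $\log(Kx)$ is tight and $K=o(p)$. Since $K\log K=O(h)$, (3) follows. Passing to subsequences gives uniformity in $K$. Adding the two contributions proves (ii).

(iii) By (i), the contribution of $G_1$ is at most $o(1)\mathbb EG_1+2p/x_1=o(h^2)$. For bounded $K$, $\mathbb EG_2=O(h)$. For $K\to\infty$, we have $\mathbb P(x>x_1)\to0$, so $a$ is typical with probability tending to one, and (3) applies. ∎

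## Appendix B. Results Valid for Any ALGORITHM-P

**Proof of Theorem 3.** Fix the table and a type $\lambda\ne\theta^*$. Within a batch, put
$$d_t=\mu_{k_t}(\theta^*)-\mu_{k_t}(\lambda),\qquad D_\lambda=\sum_td_t^2,\qquad N_\lambda=\sum_td_t\xi_t.$$
Then $Q(\lambda)-Q(\theta^*)=N_\lambda+D_\lambda/2$, and $\exp(-\gamma N_\lambda-\gamma^2D_\lambda/2)$ is a supermartingale. Fact 1, with $\gamma=1$ and $\gamma=1/2$, gives
$$\mathbb P\big(Q(\theta^*)-Q(\lambda)\ge u\text{ at some time}\big)\le e^{-u},\tag{4}$$
$$\mathbb P\big(Q(\lambda)-Q(\theta^*)\le D_\lambda/4-4H\text{ at some time}\big)\le e^{-2H}.\tag{5}$$

Generate independent noise for all stages in advance, so that each stage is defined whether or not it is reached.

*A stage rarely ends.* The probe's counts depend on the table only through $\mu(\theta^*)$. Given this row and the counts, any other row has independent coordinates with densities at most $1/\rho$.

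If the probe reaches its product, the ellipsoid $\{d\in\mathbb R^s:\sum_{k\le s}n_kd_k^2<56H\}$ has volume at most
$$(2\pi e\cdot56H/s)^{s/2}e^{-p_i/2}\le\rho^se^{-H}H^{-3}.$$
So some $\lambda$ has $D_\lambda<56H$ with probability at most $Me^{-H}H^{-3}$.

If all $D_\lambda\ge56H$, the stage can end only in the following cases.

- The loss test rejects $\theta^*$. By (5), this contributes at most $Me^{-2H}$.
- The separation test rejects $\theta^*$. This contributes at most $2Me^{-3H}/\rho$.
- Step 3 abandons $\theta^*$. By (4), this contributes at most $Me^{-3H}$.

Given $\mu(\theta^*)$, stage $i$ therefore ends with probability at most $\delta_i+e^{H_0-H_i}H_i^{-3}$. Given that row, the next probe is independent of this event. This accounts for the terms $c_i$ in the theorem.

*Wrong commitments are cheap.* For any table, (4) shows that a wrong type is accepted with probability at most $Me^{-10H}\le e^{-9H}$. Its mean on $\hat k$ then differs from the true mean by some $d\ge e^{-3H}$.

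In Step 3, $Q(\hat\theta)-Q(\theta^*)$ has drift $d^2/2$. For $n\ge12H/d^2$, the step lasts more than $n$ rounds with probability at most $e^{-nd^2/32}$. Its expected length is thus at most $CHe^{6H}$. The total cost is at most $C\sum_iH_ie^{-3H_i}\le C$. A correct commitment costs nothing. ∎

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 4.** Let $\bar x=\max\{x,x_0\}$, so that $1/\bar x\le S$. Note that $K\le p$ and $\varepsilon\le1/90$.

Say that step $r$ of pass $y$ *errs* if one of its averages is more than $\varepsilon r$ from its mean. Given the past, this has probability at most
$$2Ke^{-L}(y/r)^3\le p^{-18}(y/r)^3.\tag{6}$$
Before the first error of a pass, the best arm stays active, arms entering step $r$ have gap at most $3r$, and dropped arms satisfy
$$|\hat\Delta_k-\Delta_k|\le2\varepsilon\hat\Delta_k.\tag{7}$$
A pass with $y\le x/2$ produces a leader unless it errs at some $r>x/4$. Let $P_y$ be the probability of reaching pass $y$. It follows that
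$$P_y\le Cp^{-18}(y/x)^3\ \text{ for }y\le x/4,\qquad\sum_yP_y/y\le C/\bar x.\tag{8}$$

In confirmation, $\hat\ell_k/\hat\ell\le\hat\Delta_k/\hat x$. So the difference between the averages of the leader and arm $k$ has variance proxy at most
$$\Big(\varepsilon+\frac1{1+10\varepsilon}\Big)\frac{\hat\Delta_k^2}{2\hat\ell_k}\le(1-3\varepsilon)^2\frac{\hat\Delta_k^2}{2\hat\ell_k}.\tag{9}$$

*The product is reached.* If there is no leader, two arms have at least $y_0^{-2}$ pulls and all others have at least $1/y_0$. The product is then at least $y_0^{-(K+2)}\ge e^p$. After completion, the product is at least $e^p\hat x^K\cdot\hat x^{-2}\cdot\hat x^{-(K-2)}=e^p$.

Thus the probe can fail only at confirmation. There are at most $p$ passes, so some step errs with probability at most $2p^{-17}$. After an error-free pass, (7) and (9) bound the probability of failure by $Ke^{-\varepsilon^2\hat\ell}\le Ke^{-L}$. The total is below $p^{-3}$.

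We split the regret into four parts.

*(a) Screening, up to and including the first erring step of each pass.* With $z=\max\{\Delta_k,y\}$, arm $k$ costs at most $CL^3(1+\log(z/y))/z$ in pass $y$. By (8), passes with $y\le x/4$ contribute at most $C/\bar x$.

With $z_k=\max\{\Delta_k,x_0\}$, the other passes contribute at most
$$CL^3\sum_{k\ne k^*}\frac{\log^2(8z_k/\bar x)}{z_k}\le CL^5S.$$
For the last inequality, a summand is at most $CL^2/z_k$ if $z_k\le p\bar x$, and at most $CL^2/(p\bar x)$ otherwise.

*(b) The rest of an erring pass, and any confirmation or final sweep that directly follows it.* Suppose the first error in pass $y$ is at step $r$. The arms then active have gaps at most $3r$ and receive at most $Cp^3/y^2$ further pulls in this part. Here we use $\hat x\ge y$.

Arms dropped earlier satisfy (7), and together cost at most $Cp^3/y$. By (6) and (8), the expected total is at most
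$$C\sum_yP_y\sum_{r\ge y}p^{-18}(y/r)^3\,p^3r/y^2\le C/\bar x.$$

*(c) Confirmation or the final sweep after an error-free pass.* In the first case the leader is optimal, $x\ge x_0/3$, and (7) gives $\hat\ell\le\ell(x)+K+L^3$. Since $\log(2\Delta_k/x)/\Delta_k\le2/x$, the cost is at most
$$(1+C\varepsilon)G+C(K+L^3)S.$$
In the second case $x\le2y_0$, and the cost is at most $K/y_0\le CKS$.

*(d) Completion.* Condition on the screening, and suppose the leader has gap $u>0$. Apply (9) with $k=k^*$. Confirmation succeeds with probability at most $\exp(-\hat\ell_k-u/\hat\Delta_k)$. The expected cost is therefore at most
$$\hat\Delta_ke^{-\hat\ell_k}(e^p\hat x^K+1)=\hat xe^{-\hat\ell}(e^p\hat x^K+1)\le2/\hat x\le2/y.$$
By (8), this contributes at most $C/\bar x$. Adding the four parts completes the proof. ∎

For a row of a $\rho$-generic table and $K\le p$, the density bound on the gaps gives
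$$\mathbb ES\le\frac K\rho\Big(1+\frac p{K+2}\Big)\le\frac{2p}\rho.\tag{10}$$
Also $G\le2pS$, because $G=0$ unless $x>x_0$.

**Proof of Theorem 1.** Suppose first that $K<2H_0/\log H_0$, and use the adaptive probe. Here $s=K$ and $p_i\le CH_i\log(e/\rho)$. Theorem 4 and (10) give $c_i\le Cp_i^2/\rho\le CH_i^2/\rho^2$. Since $\delta_i\le H_i^{-3}$, Theorem 3 yields
$$\mathbb E\,\mathrm{Reg}(\theta^*)\le c_0+C/\rho^2\le CH_0^2/\rho^2.\tag{11}$$

If $K\ge2H_0/\log H_0$, use the round-robin probe. Put $\beta=e^{2H_0/s}\le H_0$. Then
$$c_i\le2se^{p_i/s}\le C4^iH_0\,\beta^{2^i}/\rho^2.$$
The sum in Theorem 3 is at most $C\rho^{-2}\sum_{i\ge0}4^i(H_0^2e^{-H_0})^{2^i-1}\le C\rho^{-2}$. Therefore
$$\mathbb E\,\mathrm{Reg}(\theta^*)\le C\rho^{-2}H_0\,e^{2H_0/s}.\tag{12}$$
This proves the first claim.

If $K\ge\log(M/\rho)$, the exponential in (12) is bounded, and the first case can occur only for bounded $H_0$. This proves the second claim. ∎

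**Upper bounds in Theorem 2.** Take $\rho=1$. For $K\le5h/\log h$ and large $M$, Theorem 4 applies at every stage, so (11) still holds. Moreover $p_0=(2+o(1))h$. Theorem 4, (10) and Lemma 1(ii) give (a).

For larger $K$, the main term of (a) vanishes and (12) is $o(h^2)$. Parts (b) and (c) follow directly from (12). ∎

## Appendix D. Lower Bound: Proof of Theorem 5

A *state* consists of counts $n_j$ and sample averages $z_j$ for the arms tried so far. Call it *admissible* if $\prod_j(1+n_j)\le e^p$. It then has $m\le\min\{K,2p\}\le4h$ tried arms, and $\sum_jn_j\le M^2$.

For an admissible state and an arm $k$, define on the cube
$$q(a)=\sum_jn_j(a_j-z_j)^2,\qquad f(a)=e^{-q(a)/2}\Delta'_k(a),\qquad f_u=f\,\mathbb 1\{q\le uh\}.$$

**Step 1: $f_{50}$ has no narrow peak.** We claim that
$$\sup f_{50}\le Mh^{-5}\int f.\tag{13}$$
Take $a$ with $f_{50}(a)>0$, and let $i\ne k$ be a best arm of $a$. We build a box inside the cube. For a tried arm $j$, take an interval with endpoint $a_j$ and length $\frac14\sqrt{m/(hn_j)}\le\frac12$. For an untried arm, take $[0,1]$.

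For arms $i$ and $k$, multiply these lengths by $w/8$ and place the intervals as follows.

- Start at $a_i$. Go upward if $a_i\le1-w/2$, and downward otherwise.
- Start at $a_k$. Go downward if $a_k\ge w/2$, and upward otherwise.

If either "otherwise" applies, then $a_i-a_k\ge w/2$. Hence every $b$ in the box has $\Delta'_k(b)\ge\Delta'_k(a)/2$. By Cauchy–Schwarz,
$$q(b)-q(a)\le2\sqrt{50h}\,\frac m{4\sqrt h}+\frac{m^2}{16h}\le4m.$$
Integrating over the box and using (1) with $16e^4<1000$ gives
$$\int f\ge f(a)\,\frac{w^2}{128}\Big(\frac m{16e^4h}\Big)^{m/2}e^{-p/2}\ge f(a)\,\frac{h^9}{128M}.$$
For $m=0$ the middle power is read as 1. This proves (13).

**Step 2: The table covers every admissible state.** By Fact 2 and (13), with probability at least $1-e^{-h^3/2}$,
$$\frac1M\sum_\theta f_{50}(\mu(\theta))\ge\int f_{50}-\frac1h\int f.$$
There are at most $e^{Ch^2}$ pairs consisting of an arm and an admissible state with all $z_j\in M^{-4}\mathbb Z\cap[-8\sqrt h,8\sqrt h]$. So with probability at least $1-1/h$, the inequality holds for all of them. Fix such a table.

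Any admissible state with $f_{44}\not\equiv0$ has $|z_j|\le7\sqrt h$. Rounding its averages to the grid changes $q$ by at most $1/h$ on the cube. Consequently, for every admissible state and every arm,
$$\frac1M\sum_\theta f(\mu(\theta))\ge\int f_{44}-\frac2h\int f.\tag{14}$$

**Step 3: Summing over histories.** With the table fixed, any policy can be run as a classical policy against a uniform mean vector $a$ drawn independently of the table. The density of a history and the next arm is $e^{-q(a)/2}$ times a factor that does not depend on $a$.

Multiply (14) by this factor, integrate over admissible histories and next arms, and sum over rounds. The policy's regret, averaged over the rows of the table, is at least
$$\mathbb E\sum_{t\le\sigma}\Delta'_{k_t}\mathbb 1\{q_{t-1}(a)\le44h\}-\frac2h\,\mathbb E\sum_{t\le\sigma}\Delta'_{k_t},\tag{15}$$
where $a$ is uniform.

Under $a$, the Gaussian mixture of likelihood ratios
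$$\prod_j(1+n_j)^{-1/2}\exp\frac{n_j^2(z_j-a_j)^2}{2(1+n_j)}$$
is a martingale started at 1. At an admissible state with $q(a)>44h$, it exceeds $e^{11h-p/2}\ge M^{10}$. By Fact 1 and $\sigma\le M^2$, removing the indicator changes (15) by at most $M^{-8}$.

So (15) is at least $(1-2/h)V(p)-M^{-8}$. Averaging over tables proves the theorem. ∎

## Appendix E. Lower Bounds in Theorem 2

Fix a classical policy and let $v(a)=\mathbb E_a\sum_{t\le\sigma}\Delta'_{k_t}(a)$. By Theorem 5, it suffices to bound $\mathbb Ev(a)$ from below. We may assume that $\mathbb Ev(a)\le h^3$.

For regular $a$ and $k\ne k^*$, let $a^k$ be $a$ with coordinate $k$ replaced by $a_{k^*}+w\Delta_k$. Reduced and true gaps agree at both $a$ and $a^k$. Call $k$ *ordinary* for $a$ if $v(a^k)\le h^9/\Delta_k$.

The map $a\mapsto a^k$ is injective and multiplies volume by $w$. Hence $\int v(a^k)\,da\le h^6$. For $K\le h$ this gives
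$$\mathbb E\Big[\sum_{k\text{ not ordinary}}1/\Delta_k;\ a\text{ regular}\Big]\le h^{-2}.\tag{16}$$

**Lemma 2.** *Let $a$ be regular, with $v(a)\le\eta B$ for some $\eta\in(0,1)$ and $B>0$. Set*
$$\tau=e^p\Big(1+\frac B{K-1}\Big)^{-(K-1)}\prod_{j\ne k^*}\Delta_j.$$
*Then every ordinary arm $k$ satisfies*
$$\tfrac12(1+w)^2\Delta_k^2\,\mathbb E_an_k(\sigma)\ge(1-\eta)\log(\tau x^2/h^{13})-\log2.$$

*Proof.* We may assume $\tau x^2>h^{13}$. Let $F=\{\sum_jn_j(\sigma)\Delta_j(a)\le B\}$. By Markov's inequality, $\mathbb P_a(F)\ge1-\eta$. On $F$, the AM–GM inequality gives
$$\prod_{j\ne k^*}(1+n_j)\Delta_j\le\Big(1+\frac B{K-1}\Big)^{K-1}.$$
Since $\prod_j(1+n_j)>e^p$ at time $\sigma$, we get $n_{k^*}\ge\tau/2$ on $F$.

Under $a^k$, each of those pulls costs $w\Delta_k$. Hence
$$\mathbb P_{a^k}(F)\le\frac{2v(a^k)}{w\Delta_k\tau}\le\frac{h^{13}}{\tau x^2}.$$
Apply Fact 3. ∎

For parts (a) and (b), take
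$$p=2h-K\log(1000h/K)-30\log h.$$
In the ranges used below, this satisfies (1) and equals $(2-o(1))h$.

**Part (a).** For $K>5h/\log h$ the main term is zero, so assume $K\le5h/\log h$. Fix a small $\eta>0$.

Let $a$ be typical with $x>x_0$, so that $S=\sum_{k\ne k^*}1/\Delta_k$. If $v(a)\ge2pS$, then $v(a)\ge G$. Otherwise apply Lemma 2 with $B=2pS/\eta$. Typicality gives
$$1+\frac B{K-1}\le\frac{5p\log^3h}{\eta Kx},\qquad\prod_{j\ne k^*}\Delta_j\ge xe^{-K\sqrt{\log h}}.$$
It follows that $\log(\tau x^2)\ge\ell(x)-o(p)$, uniformly in $a$ and $K$. For large $M$, each ordinary arm therefore contributes at least $2(\ell(x)-2\eta p)/\Delta_k$ to $v(a)$. In both cases,
$$v(a)\ge G-4\eta pS-2p\sum_{k\text{ not ordinary}}1/\Delta_k.$$
This also holds when $x\le x_0$, since then $G=0$.

Integrate over typical $a$, using Lemma 1(iii), (10) and (16):
$$\mathbb Ev(a)\ge\mathbb EG-8\eta p^2-o(h^2).$$
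Apply Lemma 1(ii) and let $\eta\to0$. ∎

**Part (b).** Fix $0<\gamma<1/\kappa$, and put $b=e^{p/K}K^{-\gamma}=h^{1/\kappa-\gamma+o(1)}$. For large $M$ we have $1\le b\le K$.

Suppose that $\mathbb Ev(a)\le Kb/100$. The gaps have the law of the $K-1$ smallest of $K$ uniform variables, so $\mathbb E\sum_{j\ne k^*}\log(1/\Delta_j)\le K$. By Markov's inequality and (16), some regular $a$ has an ordinary second-best arm and satisfies
$$v(a)\le Kb/2,\qquad x\le10/K,\qquad\sum_{j\ne k^*}\log(1/\Delta_j)\le10K.$$

Apply Lemma 2 to that arm with $B=Kb$ and $\eta=1/2$. The left side is at most $xv(a)\le5K$. On the other hand,
$$\log(\tau x^2)\ge p-K\log(3b)-30K\ge\gamma K\log K-32K.$$
This is a contradiction for large $M$. Thus $V(p)\ge Kb/100=h^{1+1/\kappa-\gamma+o(1)}$. Let $\gamma\to0$. ∎

**Part (c).** Take $p=h/20$, which satisfies (1) for large $M$, and let $m=\lfloor p/100\rfloor$. Order the arms by their first pull, placing untried arms last in index order. Their means in this order are independent and uniform.

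With probability at least $3/4$, all of the following hold:

- the best arm has mean at least $1/2$ and is not among the first $m$;
- the first $m$ means are at most $1-w$;
- $\sum_{j\le m}\log(1/\Delta_j)\le20m$.

Indeed, the first two fail with probability at most $2^{-K}+m/K+mw$. Given the first, the sum in the third has mean at most $2m$.

On this event, suppose at most $m$ arms have been tried by time $\sigma$. By AM–GM, the reduced regret $Z$ satisfies
$$(1+Z/m)^m\ge\prod_{j\le m}(1+n_j)\Delta_j\ge e^{p-20m},$$
so $Z\ge m$. If at most $m$ arms are tried with probability at least $1/2$, then $\mathbb Ev(a)\ge m/4$.

Otherwise, each of the first $m$ first pulls occurs with probability at least $1/2$. Given the past, with probability $1/8$ the new arm has mean at most $1/4$ and a specified other untried arm has mean at least $1/2$. Each such pull thus costs at least $1/32$ in conditional expectation, and $\mathbb Ev(a)\ge m/64$.

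In both cases $V(p)=\Omega(h)$. ∎

## Appendix F. Proof of Proposition 1

Fix a small $\eta>0$. Condition on a typical row $a=\mu(\theta^*)$ with $M^{-1/2+\eta}\le x\le w$. Label its two best arms 1 and 2. Put $T=\lfloor M^{2-2\eta}x^2\rfloor$, so that $Tx^2\ge M^{2\eta}/2$.

Consider the box of vectors $b$ with
$$b_1\in[a_1-T^{-1/2},a_1],\qquad b_2\in[a_1+\eta x,a_1+2\eta x],\qquad b_j\in[a_j,a_j+\Delta_j/h^2]\ \ (j\ge3).$$
For large $M$ it lies in the cube. Since $K\log h=o(h)$, its volume is at least
$$T^{-1/2}\eta x\,e^{-K\sqrt{\log h}}h^{-2K}\ge M^{-1+\eta/2}.$$
With probability $1-o(1)$, some other row $b$ of the table lies in it.

Let $F=\{n_2(T)\le T/2\}$. Under $b$, arm 2 is best and all other gaps are at least $\eta x$. Applying (2) at both rows gives
$$\mathbb P_a(F)=1-o(1),\qquad\mathbb P_b(F)\le\frac{4C_0K^2h}{\eta^2Tx^2}.$$
On the left of Fact 3, arm 1 contributes at most $1/2$. By (2), arms $3,\dots,K$ contribute at most $C_0K^2/h^3=o(1)$. Therefore
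$$x\,\mathbb E_an_2(T)\ge\frac{2-o(1)}{(1+2\eta)^2x}\big((2-2\eta)h-4\log(1/x)\big).$$

On the stated range, $x$ has density $(1-o(1))K$, and Lemma 1(i) applies. Substituting $u=\log(1/x)$, the expected regret is at least
$$\frac{(2-o(1))K}{(1+2\eta)^2}\int_{3\log h}^{(1/2-\eta)h}\big((2-2\eta)h-4u\big)\,du\ge(1-C\eta-o(1))Kh^2.$$
Let $\eta\to0$. ∎
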